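# SHARP GROWTH THRESHOLDS FOR OPTIMALITY CONDITIONS IN PERIODIC CONTROL OF THREE-DIMENSIONAL SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang proved first and second order optimality conditions for non-well-posed periodic parabolic control problems. In three dimensions they allow nonlinearities $f(t,r)$ of at most cubic growth. We determine how far these conditions extend in the scale $|r|^5\log^\kappa|r|$. The second order sufficient condition implies weak local optimality if and only if $\kappa\le2$, and quadratic growth in the original state norm only for $\kappa=0$. For minimizers with bounded control, the necessary conditions also hold if and only if $\kappa\le 2$. For $\kappa>36$ we construct a problem whose global minimizers have no integrable multiplier, normal or abnormal. The counterexamples use smooth, time-dependent nonlinearities.

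## 1. Introduction

**Notation:** Throughout, $\Omega\subset\mathbb R^3$ is a bounded $C^2$ domain, $m$ is the indicator of a nonempty open set $\omega\subset\Omega$, and $Q=(0,T)\times\Omega$. The operator $Ay=-\sum(a_{ij}y_{x_i})_{x_j}$ is symmetric and uniformly elliptic, with $a_{ij}\in C^2(\bar\Omega)$ and Dirichlet conditions. Put $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and
$$Y=W^{1,2}(0,T;H)\cap L^2(0,T;D(A)),\qquad W=C([0,T];H)\cap L^2(0,T;V).$$
The norms of $L^q(Q)$ and $L^q(E)$ are $\|\cdot\|_q$ and $\|\cdot\|_{q,E}$. Let $Y_q^\#$ be the space of $T$-periodic functions in $W^{2,1}_q(Q)$ that vanish on $\partial\Omega$. We use the standard facts that $\pm\partial_t+A:Y^\#_q\to L^q(Q)$ are isomorphisms for $1<q<\infty$, that
$$Y\hookrightarrow L^{10}(Q)\cap L^4(0,T;L^\infty(\Omega)),\qquad W\hookrightarrow L^{10/3}(Q),\qquad Y_3^\#\hookrightarrow L^\infty(Q),$$
and that
$$\|z\|_W\le C\|z'+Az\|_{10/7}\quad\text{for } z\in Y_2^\#. \tag{1.1}$$
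Auxiliary letters are local to each section.

**Problem:** We study the problem of Liu and Wang [12]:
$$(P)\qquad \text{minimize } J(y,u)=\int_Q[g(t,y)+h(u)]\,dxdt$$
over the *admissible* pairs, that is, the pairs $(y,u)\in Y\times L^2(Q)$ with
$$y'+Ay+f(t,y)=mu,\qquad y(0)=y(T). \tag{1.2}$$
We keep their terminology.

($\mathbf a_1$) An admissible pair is a *weak local minimizer* if it minimizes $J$ among the admissible pairs in some neighborhood in $Y\times L^2(Q)$.

($\mathbf a_2$) An admissible pair $(y^*,u^*)$ is a *normal extremal* if some *costate* $p^*\in Y^\#_2$ satisfies
$$-p^{*\prime}+Ap^*+f_y(t,y^*)p^*=-g_y(t,y^*),\qquad mp^*=h'(u^*). \tag{1.3}$$

($\mathbf a_3$) The critical cone $\mathcal C$ consists of the pairs $(z,v)\in Y_2^\#\times L^2(Q)$ with $z'+Az+f_y(t,y^*)z=mv$. Put
$$\mathcal L''(z,v)^2=\int_Q\big[(g_{yy}(t,y^*)+p^*f_{yy}(t,y^*))z^2+h''(u^*)v^2\big]dxdt.$$
The second order necessary and sufficient conditions are, respectively,
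$$\mathcal L''(z,v)^2\ge0\quad\text{on }\mathcal C, \tag{1.4}$$
$$\mathcal L''(z,v)^2\ge\gamma(\|z(0)\|_H^2+\|v\|_2^2)\quad\text{on }\mathcal C,\ \text{for some }\gamma>0. \tag{1.5}$$

**Assumptions:** For $\kappa\ge0$ we consider the following condition.

$(H_\kappa)$ The function $f(t,r)$ is continuous, it is $C^2$ in $r$, $f_{rr}$ is locally Lipschitz in $r$, and
$$|\partial_r^kf(t,r)|\le C(1+|r|)^{5-k}\log^\kappa(e+|r|),\qquad k=1,2,3$$
(almost everywhere for $k=3$).

We always assume that $g\ge0$ satisfies $(H_0)$ and that $h''\equiv\alpha>0$. In three dimensions, [12] requires the above bounds for $f$ with right side $C(1+|r|)^{3-k}$, and at most quartic growth of $g$.

**Main results:** The first two theorems extend those of [12].

**Theorem 1.1.** *Let $f$ satisfy $(H_2)$, and let $(y^*,u^*)$ be a normal extremal satisfying (1.5). Then there is $\sigma>0$ such that*
$$J(y,u)-J(y^*,u^*)\ge\sigma(\|y-y^*\|_W^2+\|u-u^*\|_2^2) \tag{1.6}$$
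*for all admissible pairs close enough to $(y^*,u^*)$ in $Y\times L^2(Q)$. Under $(H_0)$, the norm of $W$ in (1.6) can be replaced by that of $Y$.*

**Theorem 1.2.** *Let $(y^*,u^*)$ be a weak local minimizer. Assume either $(H_0)$, or $(H_2)$ together with $u^*\in L^\infty(Q)$. Then $(y^*,u^*)$ is a normal extremal, its costate is unique, and (1.4) holds.*

The next two theorems show that these exponents are sharp.

**Theorem 1.3.** *Let $A=-\Delta$, $g=(r-1)^2$ and $h=r^2$, with $\Omega,\omega,T$ arbitrary. For each $\kappa>0$ there are a smooth $f$ satisfying $(H_\kappa)$ and a bounded, time-independent normal extremal $(y^*,u^*)$ satisfying (1.5), such that $f$ vanishes near the range of $y^*$ and:*

*(i) if $\kappa>2$, then $(y^*,u^*)$ is not a weak local minimizer;*

*(ii) if $0<\kappa\le2$, then (1.6) with $Y$ in place of $W$ fails for every $\sigma>0$ in every neighborhood.*

**Theorem 1.4.** *Let $\Omega$ be the unit ball, $0\notin\bar\omega$, $A=-\Delta$, $g=0$ and $h=r^2$. Let $\kappa>2$, and let $T$ be large enough.*

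*(i) There is a smooth $f$ satisfying $(H_\kappa)$ for which $(P)$ has global minimizers, all of them have bounded controls, and none is a normal extremal.*

*(ii) If $\kappa>36$, then $f$ can be chosen so that every global minimizer $(y^*,u^*)$ also has the following property. The function $f_y(t,y^*)$ is locally bounded outside a set $\Sigma\subset Q$ with at most one point. If $(\lambda,p)\in\mathbb R\times L^1(Q)$ satisfies $mp=\lambda h'(u^*)$ and*
$$\int_Qp\,(\varphi'-\Delta\varphi+f_y(t,y^*)\varphi)\,dxdt=0 \tag{1.7}$$
*for all smooth periodic $\varphi$ vanishing on $\partial\Omega$ and near $\Sigma$, then $(\lambda,p)=(0,0)$.*

Two limits of these results should be noted.

($\mathbf b_1$) We do not decide whether Theorem 1.2 holds for unbounded controls when $0<\kappa\le2$.

($\mathbf b_2$) Our counterexamples depend on $t$, as [12] permits. We claim no sharpness for autonomous $f$.

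**Motivations:** Since $Y\hookrightarrow L^{10}(Q)$, quintic growth is the natural limit for differentiating the constraint (1.2) as a map into $L^2(Q)$. But the optimality conditions concern only admissible pairs, and for monotone nonlinearities the first order conditions need no growth restriction [3]. It is therefore unclear whether a restriction is really needed in the non-well-posed case, and where it lies.

**Strategy and novelty:** A peak of height $2^k$ can be sustained against diffusion by a nonlinearity satisfying $(H_\kappa)$ at a cost of order $k^{-\kappa/2}$ in the squared $Y$ norm. These costs are summable exactly when $\kappa>2$. For $\kappa\le2$ we turn this heuristic into a level set estimate that replaces differentiability. For $\kappa>2$, a peak descending from infinite height heats the system almost for free, which defeats sufficiency. A peak ascending to infinite height imposes a hidden pointwise state constraint, which defeats necessity.

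**Previous works:** The treatment of state and control as independent variables is due to Lions [11]. First order conditions for $(P)$ were proved in [15], and second order conditions in [12]. Casas and Wachsmuth [3] treat initial value problems of arbitrary growth when $f_r$ is bounded below. Under the same one-sided bound, Vexler [16] proves no-gap conditions for elliptic problems with singular linearizations. Kunisch and Meinlschmidt [9] reach critical growth for a wave equation. We know of no earlier sharp growth threshold for these optimality conditions.

Several of our tools are borrowed. The truncations are De Giorgi's, and logarithmic gains over a critical regularity criterion occur in [4, 13]. Section 3 follows the classical Fredholm approach to multipliers [5], and the end of Section 2 is a standard contradiction argument [2]. Solutions that emerge from zero data go back to Haraux and Weissler [6]. Torebek [14] places logarithmically modulated solutions of this kind on bounded backgrounds, in an $L^1$ setting. Theorem 1.4 is in the spirit of the Ball–Mizel examples [1].

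**Plan of the work:** Sections 2 to 5 prove Theorems 1.1 to 1.4 in turn. The Appendix contains an estimate for a scalar flow.

## 2. Second order sufficient optimality condition

Let $z\in Y_2^\#$, $v\in L^2(Q)$ and $R=z'+Az$. Suppose that
$$|R|\le|v|+C_0|z|^5\log^2|z|\quad\text{where }|z|>2. \tag{2.1}$$
Choose $t_0$ with $\|z(t_0)\|_{L^\infty(\Omega)}\le C\|z\|_Y$, and let $k_0\ge1$ be the least integer with $\|z(t_0)\|_{L^\infty(\Omega)}\le2^{k_0}$. Set
$$E_k=\{|z|>2^k\},\quad e_k=2^k|E_k|^{1/10},\quad \beta_k^3=4^k\|R\|_{10/7,E_k},\quad v_k=\|v\|_{2,E_k}.$$

**Proposition 2.1.** *There are $C>0$ and $\eta\in(0,1)$, depending only on $\Omega,A,T,C_0$, with the following properties.*

*(i) For $k\ge k_0$ we have $e_{k+1}\le C\beta_k$ and $\beta_k^3\le\frac14\beta_{k+1}^3+e_k^2v_k+Ck^2e_k^7$.*

*(ii) We have $\sum_{k\ge k_0}\beta_k^2\le C\|z\|_Y^2$.*

*(iii) Call $k\ge k_0$ good if $\sqrt k\,\beta_k\le\eta$. Suppose that $k<k'$ are good and that $\sqrt l\,v_l\le\eta^2$ for $k<l<k'$. Then each such $l$ is good, and*
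$$\beta_l^3\le\tfrac14\beta_{l+1}^3+\tfrac18\beta_{l-1}^3+Cv_l^3. \tag{2.2}$$

*Proof.* Extend all functions periodically. For $t\in[t_0,t_0+T]$, define $E_k(t),e_k(t),\beta_k(t)$ with $(t_0,t)\times\Omega$ in place of $Q$.

**Step 1.** *We prove (i), for every $t$.*

The function $z_k=\operatorname{sgn}(z)(|z|-2^k)_+$ vanishes at time $t_0$. Testing the equation with $z_k$ and using $W\hookrightarrow L^{10/3}$ gives
$$2^k|E_{k+1}(t)|^{3/10}\le\|z_k\|_{10/3,E_k(t)}\le C\|R\|_{10/7,E_k(t)}.$$
This is the first inequality. With $D_k=E_k\setminus E_{k+1}$ we also have
$$\beta_k^3\le\tfrac14\beta_{k+1}^3+4^k\|R\|_{10/7,D_k}. \tag{2.3}$$
By (2.1) and Hölder's inequality, the last term is at most $4^k|E_k|^{1/5}v_k+Ck^22^{7k}|E_k|^{7/10}$. This is the second inequality.

**Step 2.** *We prove (ii).*

First, $\beta_k^3\le e_k^2\|R\|_2\le C\|z\|_Y^3$, since $e_k\le\|z\|_{10}$. For $k>k_0$, the last term of (2.3) is also at most $e_k^2\|R\|_{2,D_k}\le C\beta_{k-1}^2\|R\|_{2,D_k}$. Take the power $2/3$ and apply Young's inequality:
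$$\beta_k^2\le4^{-2/3}\beta_{k+1}^2+\tfrac14\beta_{k-1}^2+C\|R\|^2_{2,D_k}.$$
Since $4^{-2/3}+\frac14<1$, summation over $k_0<k\le n$ and the limit $n\to\infty$ give (ii).

**Step 3.** *We prove (iii).*

By (i) and Young's inequality, for $l>k_0$ and every $t$,
$$\beta_l^3\le\tfrac14\beta_{l+1}^3+\big(\tfrac1{16}+C_1(l-1)^2\beta_{l-1}^4\big)\beta_{l-1}^3+C_1v_l^3.$$
Choose $\eta$ with $C_1\eta^3\le1/16$. If $k<l<k'$ and both neighbors of $l$ are good at time $t$, then (2.2) holds at that time, and
$$l^{3/2}\beta_l(t)^3\le\big(\tfrac14+\tfrac{2^{3/2}}8+\tfrac1{16}\big)\eta^3<\eta^3.$$
Each $\beta_l(t)$ is continuous, nondecreasing and zero at $t_0$. In particular $k$ and $k'$ are good at all times. Hence there is no first time at which $\max_{k<l<k'}\sqrt l\,\beta_l(t)$ reaches $\eta$. □

We shall use the discrete maximum principle: if $x_l\le\frac14x_{l+1}+\frac18x_{l-1}$ on a finite range and $x_l\le0$ at both ends, then $x_l\le0$ throughout.

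**Corollary 2.2.** *Under $(H_2)$, every admissible pair with $u\in L^{10}(Q)$ has a bounded state.*

*Proof.* Apply Proposition 2.1 with $z=y$ and $v=mu$. Then $v_l\le C|E_l|^{2/5}\le C16^{-l}$. By (ii) and the divergence of $\sum1/k$, there are infinitely many good levels. So (2.2) holds for all large $l$. Compare the bounded sequence $\beta_l^3$ with $C2^{-l}+\epsilon2^l$ and let $\epsilon\to0$. This gives $\beta_l^3\le C2^{-l}$.

Hence $|E_l|\le C2^{-40l/3}$, and $y\in L^{13}(Q)$. We can now write $f(t,y)=cy+\varphi$ with $c\in L^{13/5}(Q)$ and $\varphi$ bounded. For a potential in $L^q(Q)$ with $q>5/2$, weak solutions with bounded data are bounded [10, Ch. III, Thm. 7.1]. Apply this from the time $t_0$. □

*Proof of Theorem 1.1.* By (1.3), $u^*\in L^{10}(Q)$, so $y^*$ and $a=f_y(t,y^*)$ are bounded. Let $(y^*+z,u^*+v)$ be admissible, with $0<\|z\|_Y+\|v\|_2\le\delta$ and $\delta$ small. Put
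$$d=\|z\|_W+\|v\|_2,\qquad N=f(t,y^*+z)-f(t,y^*)-az.$$
Then
$$z'+Az+az=mv-N. \tag{2.4}$$
In particular $\|N\|_2\le C\delta$. Moreover, (2.1) holds and $k_0=1$.

**Step 1.** *We show that $\|N\|_{10/7,E_1}\le Cd^{7/3}$.*

Let $n=\lceil1/d\rceil$. By (ii), level $1$ and some level in $[2n,4n]$ are good. For $l\le4n$ we have $\sqrt l\,v_l\le C\sqrt d\le\eta^2$. Thus (2.2) holds for $1<l<2n$, and $\beta_{2n}\le1$.

Chebyshev's inequality gives $e_1^3\le C\|z\|_{10/3}\le Cd$. So $\beta_1^3\le\frac14\beta_2^3+Cd$ by (i). The discrete maximum principle now yields $\beta_l^3\le Cd+2^{l-2n}$ for $l\le 2n$. Hence $e_l\le Cd^{1/3}$ for $l\le n$, and
$$\|N\|_{10/7,E_1}\le C\sum_{l<n}l^24^{-l}e_l^7+|E_n|^{1/5}\|N\|_2\le Cd^{7/3}+C4^{-n}\le Cd^{7/3}.$$
Since $|N|\le Cz^2$ outside $E_1$, we also get $\|N\|_{10/7}\le Cd^2$.

**Step 2.** *We expand the cost.*

By (1.3) and (2.4),
$$J(y^*+z,u^*+v)-J(y^*,u^*)=\int_Q\big[g(t,y^*+z)-g(t,y^*)-g_y(t,y^*)z+p^*N+\tfrac\alpha2v^2\big].$$
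Outside $E_1$, the second order Taylor remainders are at most $C(1+|p^*|)|z|^3$. On $E_1$ we use $g\ge0$, $|z|>2$ and Step 1. Since $p^*\in L^{10}(Q)$ and $\|z\|_{10/3}\le Cd$, we obtain
$$J(y^*+z,u^*+v)-J(y^*,u^*)\ge\tfrac12\mathcal L''(z,v)^2-Cd^{7/3}. \tag{2.5}$$

**Step 3.** *We conclude.*

Suppose that (1.6) fails. Then there are increments $(z_i,v_i)\to0$ in $Y\times L^2(Q)$ for which the left side of (2.5) is at most $o(d_i^2)$. Put $(\zeta_i,\nu_i)=(z_i,v_i)/d_i$. By (2.4), Step 1 and the Aubin–Lions lemma, a subsequence satisfies $\zeta_i\to\zeta$ in $L^3(Q)$ and $\nu_i\rightharpoonup\nu$ in $L^2(Q)$, with $(\zeta,\nu)\in\mathcal C$.

By (2.5), $\limsup\mathcal L''(\zeta_i,\nu_i)^2\le0$. Lower semicontinuity and (1.5) give $\nu=0$ and $\zeta(0)=0$, so $\zeta=0$. The same inequality then gives $\|\nu_i\|_2\to0$. Now (1.1) and (2.4) give $\|\zeta_i\|_W\to0$, contrary to the normalization.

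Under $(H_0)$ we have $\|N\|_2\le C\|z\|_Y^2$. Then (2.4) gives $\|z\|_Y\le Cd$ for small $\delta$, which proves the last assertion. □

## 3. Necessary optimality conditions

We use weak unique continuation in the form proved by Koch and Tataru [8, Thm. 2 and the discussion following it]. Let $p\in H^1$ solve $-p'+Ap+ap=0$, where $A$ has Lipschitz coefficients and $a$ is small in $L^1_tL^\infty_x$. If $p(t,\cdot)$ vanishes on an open set, then it vanishes near the closure of that set in $\Omega$. Smallness is achieved by shortening the time interval.

*Proof of Theorem 1.2.* Take $q=2$ under $(H_0)$. Otherwise take $q=3$; in that case $y^*$ is bounded by Corollary 2.2. In both cases $g_y(t,y^*)\in L^2(Q)$ and
$$a=f_y(t,y^*)\in L^{5/2}(Q)\cap L^1(0,T;L^\infty(\Omega)).$$
By the embeddings of Section 1, the map
$$G(z,v)=z'+Az+f(t,y^*+z)-f(t,y^*)-mv$$
is $C^2$ from $Y_q^\#\times L^q(Q)$ to $L^q(Q)$. The functional $J(y^*+z,u^*+v)$ is $C^2$ on the same space.

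**Step 1.** *We show that $G'(0)$ is onto.*

Write $a=a_1+a_2$, where $a_1$ is small in $L^{5/2}(Q)$ and $a_2$ is bounded. Take $a_1=0$ if $q=3$. The operators $\pm\partial_t+A+a_1$ are isomorphisms, and multiplication by $a_2$ is compact. So $L=\partial_t+A+a$ is Fredholm.

The same splitting gives a regularity statement. If $p\in L^{q'}(Q)$, $\varphi\in L^2(Q)$ and $\int pLz=\int\varphi z$ for all $z\in Y_q^\#$, then $p\in Y_2^\#$. (For $q=3$ one first obtains $p\in Y^\#_{3/2}\subset L^2(Q)$.)

Thus any $p$ that annihilates the closed range of $G'(0)$ lies in $Y$, solves $-p'+Ap+ap=0$, and vanishes on $(0,T)\times\omega$. By unique continuation, $p=0$. This also shows that a costate is unique.

**Step 2.** *We derive the conditions.*

The Lagrange multiplier rule and the regularity statement give (1.3). By Lyusternik's theorem [7], each $(z,v)\in\ker G'(0)$ is tangent to a curve $s(z,v)+o(s)$ in $G^{-1}(0)$. Along this curve $J$ equals the Lagrangian, whose first derivative vanishes at $0$. Hence $\mathcal L''\ge0$ on $\ker G'(0)$. For $q=2$ this is (1.4).

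For $q=3$ it remains to show that $\ker G'(0)$ is dense in $\mathcal C$. Step 1 also applies in $L^2$, so there is a finite-dimensional space $E\subset L^\infty(Q)$ with $LY_2^\#+mE=L^2(Q)$. Given $(z,v)\in\mathcal C$, take bounded $v_i\to v$ in $L^2(Q)$. By the open mapping theorem there are $(\zeta_i,e_i)\to0$ in $Y_2^\#\times E$ with $L\zeta_i-me_i=m(v_i-v)$. The pairs $(z+\zeta_i,v_i+e_i)\in\mathcal C$ have bounded controls, so they lie in $\ker G'(0)$. □

## 4. Sharpness of the sufficient condition

*Proof of Theorem 1.3.*

**Step 1.** *We choose the extremal.*

Let $(y^*,u^*)$ minimize $\int_\Omega[(y-1)^2+u^2]$ subject to $-\Delta y=mu$, $y\in V$. Then
$$-\Delta p^*=2(1-y^*),\qquad 2u^*=mp^*,$$
with $y^*,p^*\in C^1(\bar\Omega)\cap D(A)$. The function $p^*$ is positive somewhere in $\omega$. Otherwise $u^*\le0$, hence $y^*\le0$, hence $p^*>0$, a contradiction. After a translation, $0\in\omega$ and $p^*(0)>0$.

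Whenever $f$ vanishes for $r\le\max y^*+1$, the pair $(y^*,u^*)$ is a normal extremal. It satisfies (1.5), because $\mathcal L''(z,v)^2=2\|z\|_2^2+2\|v\|_2^2$ and $\|z(0)\|_H\le C\|v\|_2$ on $\mathcal C$.

**Step 2.** *We construct a self-sustained peak.*

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For large $j$, let $\tau=4^{-j}$, and let $s=s_j\in(0,\tau/100)$ be chosen later. The constants below do not depend on $j$ or $s$. Put
$$M(t)=t^{-1/4}|\log t|^{-\kappa/4},\qquad a(t)=\chi(2t/\tau)\,(1-\chi(t/s))\,\frac{M(t)}t,$$
and $S(t,x)=a(t)\chi(|x|/\sqrt t)$, extended by zero for $t\notin[s,\tau]$. Then
$$\mu:=\iint S\asymp\tau^{5/4}j^{-\kappa/4},\qquad \|S\|_2^2\asymp\int_s^\tau\frac{dt}{t|\log t|^{\kappa/2}}. \tag{4.1}$$

Let $U$ solve $U'-\Delta U=S$ in $\mathbb R^3$ with $U(0)=0$. For $8s\le t\le\tau$ we have $U(t,\sqrt t\xi)=M(t)\Psi_t(|\xi|)$, where
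$$\Psi_t(|\xi|)=\int_0^1\frac{t\,a(\theta t)}{M(t)}\Big[e^{(1-\theta)\Delta}\chi(|\cdot|/\sqrt\theta)\Big](\xi)\,d\theta.$$
The weight is at most $\theta^{-5/4}$, and it is at least $c>0$ on $[1/4,1/2]$. The bracket is $O(\theta^{3/2})$ in every $C^k$, and its radial derivative is negative for $\xi\neq0$. So $\Psi_t$ is uniformly bounded in every $C^k$, and $\Psi_t\ge c$, $\Psi_t'\le-c$ on $[1/2,3]$.

Define
$$F_j(t,r)=\big(1-\chi(t/(8s))\big)\,a(t)\,\chi\big(\Psi_t^{-1}(r/M(t))\big).$$
Here the last factor means $0$ for $r\le M\Psi_t(2)$ and $1$ for $r\ge M\Psi_t(1)$. The function $F_j$ is smooth, and
$$F_j(t,U)=\big(1-\chi(t/(8s))\big)S.$$
For $k\ge1$, the derivative $\partial_r^kF_j$ is supported where $r\asymp M(t)$. It is bounded by $Ct^{-1}M^{1-k}=CM^{5-k}|\log t|^\kappa$. Therefore, for large $j_0$,
$$f(t,r)=-\sum_{j\ge j_0}F_j(t-2^{-j},\,r-y^*(0))$$
satisfies $(H_\kappa)$ and vanishes for $r\le\max y^*+1$. It is smooth, since only finitely many terms are nonzero for bounded $r$. The terms live on the disjoint time windows $[2^{-j},2^{-j}+4^{-j}]$.

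**Step 3.** *We construct competitors.*

Let $S_j=S(\cdot-2^{-j},\cdot)$, and let $z_j\in Y_2^\#$ solve $z_j'-\Delta z_j=S_j$. Then $\|z_j\|_Y\asymp\|S\|_2$. Duality with $Y\hookrightarrow L^{10}(Q)$ gives
$$\|z_j\|_2\le C\|S\|_{10/9}\le C\tau\|S\|_2.$$
On the $j$th window we have $|z_j-U(\cdot-2^{-j})|\le C\mu$, because the boundary correction and the contributions of earlier periods are $O(\mu)$. On the other windows, the heat kernel bound gives $0\le z_j\le C\mu2^{3j/2}\le1$.

So $v_j=S_j+f(t,y^*+z_j)$ vanishes outside the $j$th window. In the local time of that window,
$$v_j=\chi(t/(8s))S+F_j(t,U)-F_j(t,U+e),\qquad |e|\le C(|x|+\mu).$$
For $|x|\ge3\sqrt t$ all three terms vanish, since $M(\Psi_t(2)-\Psi_t(3))$ is large. For $|x|\le3\sqrt t$, the difference of the last two terms is at most $C\sqrt\tau/t$. Hence $v_j=mv_j$, the pair $(y^*+z_j,u^*+v_j)$ is admissible, and
$$\|v_j\|_2^2\le C(|\log s|^{-\kappa/2}+\tau^{3/2}).$$
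By the equation for $p^*$, its cost exceeds $J(y^*,u^*)$ by
$$\|z_j\|_2^2+\|v_j\|_2^2-\int_Qp^*(S_j-v_j)\le C\big(\tau^2\|S\|_2^2+|\log s|^{-\kappa/2}+\tau^{3/2}\big)-c\mu. \tag{4.2}$$

If $\kappa>2$, choose $s$ so that $|\log s|^{-\kappa/2}\le\tau^{3/2}$. By (4.1), $(z_j,v_j)\to0$ in $Y\times L^2(Q)$, and (4.2) is negative for large $j$. This proves (i).

If $0<\kappa\le2$, choose $s=\tau\exp(-j^{\kappa/4})$. Then $\|z_j\|_Y^2\asymp j^{-\kappa/4}$, while $\|v_j\|_2^2$ and (4.2) are at most $Cj^{-\kappa/2}$. This proves (ii). □

## 5. Sharpness of the necessary conditions

We prove both parts of Theorem 1.4 with one construction. For (i), take $n_j=1$ and $\kappa=2+5\vartheta$. For (ii), take $n_j=j$ and $\kappa=36+5\vartheta$. It suffices to treat $0<\vartheta\le1$. We write $B_r=\{|x|<r\}$.

**The background.** Take $0\le c\in C_c^\infty(0,1)$ such that the Dirichlet solution of $y^{\circ\prime}-\Delta y^\circ=c(t)$, $y^\circ(0)=0$, has $y^\circ(2,0)=1$. The function $e^{t\Delta}1$ is strictly decreasing in $|x|$ and has negative time derivative. So $y^\circ(2,\cdot)$ has a unique, nondegenerate maximum at $0$. Fix $\rho,\nu,\sigma_0>0$ such that $B_{2\rho}\subset\Omega\setminus\omega$ and
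$$D^2y^\circ(2,\cdot)\le-3\nu I\ \text{ in }B_\rho,\qquad y^\circ(2,\cdot)\le1-5\sigma_0\ \text{ outside }B_{\rho/2}.$$
For $0<\gamma\le\varepsilon$, let
$$\mathcal D=\{(\eta,u)\in H\times L^2(Q):\ \eta\le\gamma,\ \|\eta^-\|_H\le\varepsilon,\ u\le0,\ \|u\|_2\le\varepsilon\}.$$
For $(\eta,u)\in\mathcal D$, let $\hat w$ solve $\hat w'-\Delta\hat w=(1+\gamma)c+mu$ with $\hat w(0)=\eta$. The difference $\hat w-(1+\gamma)y^\circ$ is at most $\gamma$, is $O(\varepsilon)$ in $H$, and is caloric in $B_{2\rho}$. So we can fix $\varepsilon$ such that, for $2-\varepsilon\le t\le2$,
$$\begin{gathered}\|\hat w(t)\|_{C^3(B_\rho)}\le C,\qquad D^2\hat w\le-2\nu I\ \text{ in }B_\rho,\\ \hat w(t,0)\ge1-\sigma_0,\qquad\hat w\le1-4\sigma_0\ \text{ outside }B_{\rho/2}.\end{gathered} \tag{5.1}$$
We then choose $\gamma$ small, a parameter $\delta$ much smaller, and $T\ge5$ large. Unless stated otherwise, $C$ is independent of $\gamma,\delta,T$ and of $(\eta,u)$.

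**The nonlinearity.** Put $\sigma_j=2^{-j}\sigma_0$ and $w_j=1-\sigma_j$. For $j\ge1$, put
$$I_j=[w_{j-1},w_j],\qquad \tau_j=\delta\sigma_jn_j^{-9}j^{-\vartheta},\qquad t_j=2-\sum_{i\ge j}\tau_i,$$
$$M_j=\sigma_12^{(j-1)/4}n_j^{-6}j^{-1/2-\vartheta},\qquad R_0=w_0,\qquad R_j=R_{j-1}+M_j.$$
Note that $2-t_j\le2\tau_j$. The numbers $\ell_j=\log(2M_{j+1}/M_j)$ lie in $[-C,1]$. Choose smooth functions $s_j$ that equal $0$ for $t\le t_j$, equal $-2n_j$ on the middle third of $[t_j,t_{j+1}]$, and equal $\ell_j$ for $t\ge t_{j+1}$, with
$$-Cn_j\le s_j\le1,\qquad|s_j'|\le Cn_j/\tau_j.$$

Fix a smooth $X$ with $X=0$ on $(-\infty,-1]$, $X<0$ on $(-1,0)$, and $X(\xi)=\xi$ for $\xi\ge-1/2$. Fix a smooth nondecreasing $\Gamma$ with $\Gamma=0$ for $r\le0$ and $\Gamma=r^2$ for $r\ge1$. Define
$$F(t,r)=\sum_{j\ge1}s_j'(t)M_jX\Big(\frac{r-R_j}{M_j}\Big),$$
$$f(t,r)=-(1+\gamma)c(t)-F(t,r)+c(t-3)\Gamma(r).$$
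The $j$th term of $F$ is supported in $r\ge R_{j-1}$, and $R_j\to\infty$. So $f$ is smooth. For $k\ge1$, the $k$th derivative in $r$ of that term is at most
$$Cn_j\tau_j^{-1}M_j^{1-k}\le C\delta^{-1}M_j^{5-k}n_j^{34}j^{2+5\vartheta}=C\delta^{-1}M_j^{5-k}j^\kappa.$$
Since $M_j\le CR_{j-1}$ and $j\le C\log(e+R_{j-1})$, condition $(H_\kappa)$ holds.

Two bounds will be used for solutions of the state equation on $[0,T]$:
$$\|y(T)^-\|_H^2\le\tfrac12\|y(0)^-\|_H^2+\tfrac12\|u\|_2^2,\qquad y(T)\le\gamma\ \text{ if }u\le0. \tag{5.2}$$
The first is the energy estimate, since $f\le0$ for $r\le0$. For the second, comparison with $r'=-c(t-3)\Gamma(r)$ gives $y(4)\le C$, and this upper bound then decays exponentially.

**A change of unknown.** Let $\psi(s,\xi)$ be the flow of $X$. For $t_1\le t<2$, let $\Phi(t,w)$ solve $\Phi_t=F(t,\Phi)$ with $\Phi(t_1,w)=w$. Then $\Phi=w$ for $w\le w_0$. By induction and the choice of $\ell_j$,
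$$\Phi(t,w)=R_j+M_j\,\psi\big(s_j(t),(w-w_j)/\sigma_j\big) \tag{5.3}$$
for $t\in[t_j,t_{j+1}]$ and $w\ge w_{j-1}$. For $w\in I_j$, this formula remains valid at all later times. By Lemma A.1, the function $b=\Phi_{ww}/\Phi_w$ satisfies
$$|\partial_w^kb|\le C\sum_i(n_i^3/\sigma_i)^{k+1}\mathbf 1_{\{t>t_i,\ w\in I_i\}},\qquad k=0,1,2. \tag{5.4}$$

For $(\eta,u)\in\mathcal D$, the state equation with $y(0)=\eta$ has a unique solution on $[0,2)$, because $f$ is globally Lipschitz in $r$ on compact subintervals. Define $w$ by $y=\Phi(t,w)$. In $B_{2\rho}$ it is smooth and solves
$$w_t-\Delta w=b(t,w)|\nabla w|^2. \tag{5.5}$$
We call $(\eta,u)$ *tame* if $w(t_j,\cdot)\le1+\sigma_j$ for every $j$. Since $u\le0$, comparison with $\Phi(t,\mathrm{const})$ shows that a positive upper bound on $w$ persists at later times.

Put
$$\mathcal M=\partial_t-\Delta-2b\nabla w\cdot\nabla,\qquad \mathcal G=\sum_in_i^9\sigma_i^{-1}\mathbf 1_{\{t>t_i,\ w\in I_i\}}.$$
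Fix an integer $q\ge4/\vartheta$ and a smooth $\phi$ with $\mathbf 1_{[-1,0]}\le\phi\le\mathbf 1_{[-2,1/2]}$. With $\phi_i=\phi((w-w_i)/\sigma_i)$, define
$$Z=\sum_i(t-t_i)_+\,n_i^9\sigma_i^{-1}(2\phi_i^q+i^{-2}).$$
Then $0\le Z\le C\delta$, and $|\partial_wZ|\le C\delta/\sigma_j$ for $w\in I_j$.

**Proposition 5.1.** *Let $1\le k\le\infty$, with $t_\infty=2$. Suppose that $w(t_j,\cdot)\le1+\sigma_j$ for all $j<k$. Then the following hold for $t_1\le t<t_k$.*

*(i) We have $|w-\hat w|\le C\delta$ in $\Omega$ and $|D^2(w-\hat w)|\le C\delta$ in $B_\rho$.*

*(ii) If $t\ge t_i$, the set $\{w(t,\cdot)\ge1-4\sigma_i\}$ lies in $B_{\rho/2}$ and has measure at most $C\sigma_i^{3/2}$. On this set, $|\nabla w|^2\le C\sigma_i$.*

*(iii) We have $\mathcal MZ\ge\mathcal G$.*

*Proof.* We argue by continuity in time. Assume that, up to some time,
$$|w-\hat w|\le\sigma_0,\quad |D^2(w-\hat w)|\le\nu\ \text{ in }B_\rho,\qquad|y-\hat w|\le\sigma_0\ \text{ outside }B_{\rho/2}. \tag{5.6}$$
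These quantities are continuous and vanish at $t_1$. By (5.1), $w=y\le1-3\sigma_0$ outside $B_{\rho/2}$. In $B_\rho$, the function $w(t,\cdot)$ has an interior maximum and satisfies $-CI\le D^2w\le-\nu I$. The maximum is at most $1+\sigma_i$ for $t\ge t_i$. This gives (ii).

By (5.5), $\mathcal M\zeta(w)=-(\zeta''+b\zeta')|\nabla w|^2$ for a smooth function $\zeta$. So (5.4) and (ii) give, for $t>t_i$ and small $\delta$,
$$2(t-t_i)|\mathcal M\phi_i^q|\le C\tau_in_i^3\sigma_i^{-1}\phi_i^{q-2}\le i^{-\vartheta}\phi_i^{q-2}\le\phi_i^q+i^{-2}.$$
This proves (iii).

The right side of (5.5) is bounded by $Cn_j^3$ on $[t_j,t_{j+1}]$. Hence $|w-\hat w|\le C\sum n_j^3\tau_j\le C\delta$. The difference $w-\hat w$ is caloric near $\partial B_\rho$, so its Hessian is $O(\delta)$ there.

Differentiate (5.5) twice in a unit direction $e$. By (5.1), (5.4) and (ii), we get in $B_\rho$
$$|\mathcal M\,\partial_e^2(w-\hat w)|\le C\big(|b|+|b_w||\nabla w|^2+|b_{ww}||\nabla w|^4\big)\le C\mathcal G.$$
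By (iii) and the maximum principle, $|\partial_e^2(w-\hat w)|\le C(\delta+Z)\le C\delta$. This proves (i) and strictly improves (5.6). □

The next result exhibits the hidden state constraint.

**Proposition 5.2.** *If $(\eta,u)\in\mathcal D$ is tame, then $\|F(\cdot,y)\|_2^2\le C/\delta$, so $y$ extends to $[0,T]$. If it is not tame, then $\|y(t_j)^+\|_H\to\infty$.*

*Proof.* In the tame case, for $t\in[t_j,t_{j+1}]$, the function $F(t,y)$ is supported in $\{w\ge w_{j-1}\}$. By (5.3) it is bounded by $Cn_jM_j/\tau_j$. Hence
$$\|F(\cdot,y)\|_2^2\le C\sum_jn_j^2M_j^2\sigma_j^{3/2}\tau_j^{-1}\le C\delta^{-1}\sum_jj^{-1-\vartheta}.$$

Otherwise, let $k$ be the first index with $\max w(t_k,\cdot)>1+\sigma_k$, and let $x_k\in B_{\rho/2}$ be the maximum point. Comparison with the linear heat equation with data $(-\eta^-,mu)$ gives $w\ge-C$ on $[t_1,2)\times\bar B_\rho$. Together with Proposition 5.1, this gives $\Lambda\le C$ such that
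$$w(t_k,x)\ge1+\sigma_k-\Lambda|x-x_k|^2\ \text{ in }B_\rho,\qquad w\ge2-\Lambda\rho^2/16\ \text{ on }\partial B_\rho.$$
Let $\mu(t)$ be piecewise linear with $\mu(t_j)=\sigma_j/2$. For $x'$ in a small ball about $x_k$, the function
$$\underline w=1+\mu(t)-\Lambda|x-x'|^2$$
lies below $w$ on the parabolic boundary of $(t_k,2)\times B_\rho$.

Let $t\in(t_j,t_{j+1})$. If $b(t,\underline w)\ne0$, then $\underline w\in I_i$ for some $i\le j$, and so $|\nabla\underline w|^2=4\Lambda(1+\mu-\underline w)\le12\Lambda\sigma_i$. Therefore
$$\underline w_t-\Delta\underline w-b(t,\underline w)|\nabla\underline w|^2\le-\frac{n_j^9}{4\delta}+C\Lambda n_j^3<0.$$
Thus $\Phi(t,\underline w)$ is a subsolution of the state equation. It follows that $y(t_j,x')\ge R_j$ for all $j\ge k$ and all $x'$ in a fixed ball. □

**Proposition 5.3.** *Problem $(P)$ has a global minimizer. For every global minimizer $(y^*,u^*)$, the pair $(y^*(0),u^*)$ lies in $\mathcal D$ and is tame, and $0\ne u^*\in L^\infty(Q)$.*

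*Proof.* Let $\mathcal R$ be the set of tame $(\eta,u)\in\mathcal D$ with $y(T)\le\eta$.

**Step 1.** *We reduce the problem to $\mathcal R$.*

Let $\bar y$ be a supersolution for a control $u$, bounded in $H$ and possibly with upward jumps in time. Assume that $\bar y(T)\le\bar y(0)$, $\|\bar y(0)^-\|_H\le\varepsilon$ and $\|u\|_2\le\varepsilon$. Then
$$\big(\min(\bar y(0),\gamma),\ \min(u,0)\big)\in\mathcal R. \tag{5.7}$$
Indeed, the corresponding solution lies below $\bar y$ on $[0,2)$, so the pair is tame by Proposition 5.2. The comparison continues on $[2,T]$, where $f$ is nondecreasing in $r$, and (5.2) gives (5.7). By (5.2), this applies to every admissible pair with $\|u\|_2\le\varepsilon$.

**Step 2.** *We prove existence.*

Take $\eta=\gamma$, and let $u$ be the negative multiple of $\mathbf 1_{(0,1)\times\omega}$ with norm $\varepsilon$. This control lowers $\hat w(t_1)$ on $B_\rho$ by a positive amount independent of $\gamma$ and $\delta$. So $\hat w(t_1)\le1$ when $\gamma$ and $\delta$ are small, and $(\eta,u)\in\mathcal R$.

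The set $\mathcal R$ is weakly sequentially compact. Indeed, along a weakly convergent sequence of data, the states converge strongly at each $t_j$ by parabolic compactness. So tameness passes to the limit. By Proposition 5.2 the terms $F(\cdot,y)$ converge weakly in $L^2(Q)$, so the inequality $y(T)\le\eta$ also passes to the limit.

Choose $u^*$ of least norm in $\mathcal R$. Among the $\eta$ with $(\eta,u^*)\in\mathcal R$, choose one of least integral. By (5.2) and comparison, $(y(T),u^*)\in\mathcal R$. Hence $y(T)=\eta$. Thus $y$ is periodic and $y'-\Delta y\in L^2(Q)$, so $(y,u^*)$ is admissible. By Step 1 it is a global minimizer.

Now let $(y^*,u^*)$ be any global minimizer. By minimality and Step 1, $u^*=mu^*\le0$. By (5.2) and Proposition 5.2, $(y^*(0),u^*)$ lies in $\mathcal D$ and is tame. If $u^*=0$, then $y^*(0)\ge0$, and
$$w(t_j,0)\ge(1+\gamma)y^\circ(t_j,0)-C\delta\longrightarrow1+\gamma-C\delta>1.$$
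This contradicts tameness.

**Step 3.** *We prove that $u^*$ is bounded.*

In this step, constants may depend on all fixed parameters. Let $\varphi=m\varphi\ge0$ be bounded, and put $\mu=\|\varphi\|_1$. Let $e\ge0$ be the periodic solution of $e'-\Delta e=\varphi$. By interior estimates, $e+|\nabla e|\le C\mu$ in $B_\rho$.

Let $\theta$ solve $\theta'-\Delta\theta=\mathbf 1_{(0,1)\times\omega}$ with $\theta(0)=0$. Let $(\lambda_0,\psi_0)$ be the first Dirichlet eigenpair of $\Omega\setminus\bar B_{\rho/2}$, with $\psi_0\ge0$ extended by zero. Let $\chi$ be a smooth cutoff equal to $0$ on $B_{3\rho/5}$ and to $1$ outside $B_{4\rho/5}$. Define
$$\bar e=\begin{cases}e-K_2\mu\theta,&0\le t\le t_1,\\ \chi e-K_1\mu\exp(-(\lambda_0+1)t)\psi_0,&t_1<t\le2,\\ e,&2<t\le T.\end{cases}$$
We have $-\Delta\psi_0\le\lambda_0\psi_0$ in $\Omega$, and $\psi_0>0$ on the support of $\nabla\chi$. So for large $K_1$,
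$$\bar e'-\Delta\bar e\ge v:=\varphi-K_2\mu\mathbf 1_{(0,1)\times\omega}$$
on each of the three intervals. By Hopf's lemma for $\theta(t_1)$, the jump at $t_1$ is upward for large $K_2$. The jump at $2$ is upward as well. Neither $K_1$ nor $K_2$ depends on $\varphi$.

On $(t_1,2)$, the function $\bar e$ vanishes in $B_{\rho/2}$, while $y^*\le1-3\sigma_0$ elsewhere. So $F(t,y^*+s\bar e)=F(t,y^*)$ for small $s>0$. Since $\Gamma$ is nondecreasing, $y^*+s\bar e$ is a periodic supersolution for the control $u^*+sv$.

By Step 1, $\|u^*+sv\|_2\ge\|u^*\|_2$. Letting $s\to0$ gives $\int_Q|u^*|\varphi\le K_2\|u^*\|_1\|\varphi\|_1$. Hence $u^*$ is bounded. □

*Proof of Theorem 1.4.* Let $(y^*,u^*)$ be a global minimizer. In $B_\rho$ we have $|w_t|\le Cn_j^3$ on $[t_j,t_{j+1}]$. So $w(t,\cdot)$ converges there uniformly, as $t\to2$, to a strictly concave function $w(2,\cdot)\le1$. Let
$$\Sigma=\{(2,x):x\in B_\rho,\ w(2,x)=1\}.$$
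This set has at most one point, and $f_y(t,y^*)$ is locally bounded outside it.

In case (i), let $p\in Y$ be a costate and put $\lambda=1$. In case (ii), let $(\lambda,p)$ be as in the statement. By local parabolic regularity, $p$ is a continuous strong solution of the adjoint equation away from $\Sigma$, up to $\partial\Omega$. We show that $p=0$. Since $u^*\ne0$, this forces $\lambda=0$ and proves both parts.

**Step 1.** *We find times $t_j^*\in[t_j,t_{j+1}]$ at which*
$$o_j:=\int_{\{w\ge w_j\}}|p|\,\Phi_w\,dx\longrightarrow0.$$

By (5.3), $\Phi_w=M_j\sigma_j^{-1}e^{s_j(t)}$ on this set. In case (i), $p\in C([0,T];L^6(\Omega))$. So Proposition 5.1(ii) gives $o_j\le C\|p\|_YM_j\sigma_j^{1/4}\to0$ for any choice of times.

In case (ii), choose $t_j^*$ in the middle third with $\|p(t_j^*)\|_{L^1(\Omega)}\le3\|p\|_1/\tau_j$. Then
$$o_j\le3\|p\|_1M_j\sigma_j^{-1}\tau_j^{-1}e^{-2j}\to0,$$
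because $2^{9/4}<e^2$.

**Step 2.** *We derive weighted $L^1$ inequalities.*

For a regular function $\zeta(t,x)\ge0$, put $z=\Phi_w(t,w)\zeta$. Using $\partial_t\Phi_w=F_r\Phi_w$ and (5.5), we find
$$z_t-\Delta z-F_r(t,y^*)z=\Phi_w\big(\mathcal M\zeta-b_w|\nabla w|^2\zeta\big).$$
So Kato's inequality gives, on $(t_1,2)$,
$$\frac d{dt}\int_\Omega|p|\Phi_w\zeta\,dx\ge\int_\Omega|p|\Phi_w\big(\mathcal M\zeta-b_w|\nabla w|^2\zeta\big)dx. \tag{5.8}$$
We have $|b_w||\nabla w|^2\le C_1\mathcal G$. Put $\zeta_0=1+2C_1Z$, which lies in $[1,2]$ for small $\delta$. By Proposition 5.1(iii),
$$\Pi(t)=\int_\Omega|p|\Phi_w\zeta_0\,dx$$
is nondecreasing.

Let $\chi_j(w)$ be a cutoff at scale $\sigma_j$, equal to $1$ for $w\le w_j$ and to $0$ for $w\ge w_{j+1}$. Put
$$\Pi_j(t)=\int_\Omega|p|\Phi_w\zeta_0\chi_j(w)\,dx,\qquad \Theta=\sup_{2<t<3}\|p(t)\|_{L^\infty(\Omega)}.$$
The continuity of $p$ away from $\Sigma$, (5.3) and Proposition 5.1(ii) give
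$$\limsup_{t\uparrow2}\Pi_j(t)\le C\Theta\Big(1+\sum_iM_i\sigma_i^{1/2}\Big)\le C\Theta.$$
For $t\ge t_j$, the terms of (5.8) in which a derivative falls on $\chi_j$ carry a factor at most $Cn_j^3/\sigma_j$. They are supported where $\chi_{j+1}=1$. Consequently
$$\Pi_j(t)\le C\Theta+Cn_j^3\sigma_j^{-1}\int_{t_j}^2\Pi_{j+1}(s)\,ds\qquad(t\ge t_j). \tag{5.9}$$
For $t\le t_j$, monotonicity gives
$$\Pi_j(t)\le\Pi(t)\le\Pi_j(t_j^*)+2o_j. \tag{5.10}$$

**Step 3.** *We conclude.*

Let $U_j=\sup_{[t_1,2)}\Pi_j$. By (5.3) and Lemma A.1, $\Phi_w\chi_{j+1}\le C2^{5j/4}$. Since $p\in L^1(Q)$, (5.9) and (5.10) give $U_j=O(8^j)$. Since $n_j^3\tau_j/\sigma_j\to0$, they also give, for large $j$,
$$U_j\le C\Theta+2o_j+\tfrac1{16}U_{j+1}.$$
Iteration yields $\limsup U_j\le C\Theta$. By (5.10), $\Pi(t)\le C\Theta$ on $[t_1,2)$, with $C$ independent of $T$ and $p$.

The potential $f_y(t,y^*)$ is nonnegative on $(2,T)$ and zero on $(0,t_1)$. By periodicity,
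$$\Theta\le Ce^{-T}\|p(T)\|_{L^1(\Omega)}\le Ce^{-T}\Pi(t_1)\le Ce^{-T}\Theta.$$
For large $T$ this forces $\Theta=0$. Hence $p=0$ on $[t_1,2)$. Solving backward in time and using periodicity, we get $p=0$ on $Q$. □

**Remark 5.4.** Every optimal state in Theorem 1.4 is unbounded. Otherwise the argument of Section 3 with $q=3$, which then needs no growth condition on $f$, would produce a costate. So the exponent $2$ in Corollary 2.2 is also sharp.

## Appendix A

**Lemma A.1.** *Let $X$ and its flow $\psi$ be as in Section 5. Let $S\ge1$ and $-S\le s\le1$. Then $\psi_{\xi\xi}$ vanishes for $\xi\notin[-1,0]$, and*
$$0<\psi_\xi\le CS^2,\qquad|\partial_\xi^k\log\psi_\xi|\le CS^{3k}\quad(k=1,2,3).$$

*Proof.* We have $\psi=\xi$ for $\xi\le-1$ and $\psi=e^s\xi$ for $\xi\ge0$. The range $0\le s\le1$ is clear. So let $\xi\in(-1,0)$ and $s\le0$.

Glaeser's inequality for the nonnegative $C^2$ function $-X$ gives $|X'|\le C|X|^{1/2}$ on $[-1,-1/2]$. On $[-1/2,0]$ we have $X'=1$. Hence
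$$\partial_s|X(\psi)|^{-1/2}=-\tfrac12X'(\psi)|X(\psi)|^{-1/2}\le C,$$
and so $|X(\xi)|^{-1/2}\le|X(\psi)|^{-1/2}+C|s|$. Since $\psi_\xi=X(\psi)/X(\xi)$, we obtain $\psi_\xi\le CS^2$.

Now differentiate $\log\psi_\xi=\int_0^sX'(\psi)\,ds'$ three times. This gives in turn $|\partial_\xi\log\psi_\xi|\le CS^3$, $|\psi_{\xi\xi}|\le CS^5$, $|\partial^2_\xi\log\psi_\xi|\le CS^6$, $|\psi_{\xi\xi\xi}|\le CS^8$ and $|\partial^3_\xi\log\psi_\xi|\le CS^9$. □
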